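# Weighted Matching Problems with Direct Sums of Delta-Matroid Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

The *weighted delta-matroid matching problem* asks for a heaviest matching whose set of covered vertices is feasible in a given delta-matroid. Kakimura and Takamatsu solved it for projections of generic linear delta-matroids. Koana and Wahlström gave a randomized pseudo-polynomial algorithm for projections of linear delta-matroids over a single field.

We prove that, among projections of even delta-matroids, polynomial solvability of this problem is preserved by direct sums, where graphs are allowed to have unconstrained vertices. The algorithm is deterministic, and it uses each summand only through a black box that solves the problem for that summand alone. For a projected linear summand, a matrix and arithmetic in its field can replace the black box, and the fields may all be different. In particular, the problem is solvable in polynomial time for every direct sum of projected linear delta-matroids over finite fields or the rationals and explicitly listed projections of even delta-matroids.

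**Keywords:** constrained matching, delta-matroid, direct sum, valuated delta-matroid, polynomial-time algorithm

## 1 Introduction

A *matching* in an undirected graph is a set $M$ of pairwise disjoint edges, and $\partial M$ denotes the set of vertices that it covers. In applications such as scheduling, only certain sets $\partial M$ are acceptable. Typically the vertices fall into groups, and each group has its own rule. This leads to a basic question: if we can optimize under each rule separately, can we optimize under all of them together? For arbitrary rules we cannot, unless P = NP, because master/slave constraints on groups of three vertices already give an NP-hard problem [8] (see also [10, Section 6]).

A *delta-matroid* [1] is a pair $(V,\mathcal F)$, with $V$ finite and $\emptyset\ne\mathcal F\subseteq 2^V$, that has the following property.

**(DM)** If $F,F'\in\mathcal F$ and $a\in F\triangle F'$, then $F\triangle\{a,b\}\in\mathcal F$ for some $b\in F\triangle F'$.

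The members of $\mathcal F$ are *feasible*, and the delta-matroid is *even* if their sizes all have the same parity. Kakimura and Takamatsu [10] studied the problem of finding a maximum weight matching with $\partial M\in\mathcal F$. It contains matroid matching, so it needs exponentially many membership queries in general. Their main theorem [10, Theorem 4.1] solves it when $\mathcal F$ is a projection of a linear delta-matroid whose matrix is generic.

Several other cases are known. Geelen, Iwata and Murota [7] had solved the feasibility problem for linear delta-matroids. Iwata and Kobayashi [9], and independently Pap, solved the weighted problem for linear matroids. Koana and Wahlström [12] treated all projected linear delta-matroids, by a randomized algorithm whose running time is polynomial in the dimension and the largest weight. These results are stated for a representation over one field. Without any representation, Kazda, Kolmogorov and Rolínek [11] solved the feasibility problem for direct sums of explicitly listed even delta-matroids. For the weighted version of that setting, Mömke [14] recently proved that optimality has a certificate consisting of parity inequalities that are laminar at each summand.

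This paper answers the question above for all rules that are projections of even delta-matroids (Theorem 3.1). We reduce the weighted problem for a direct sum to polynomially many weighted problems for its individual summands, on graphs with additional unconstrained vertices. A projected linear summand may instead be given by its matrix, over a field of its own. With one summand, this removes randomization and pseudo-polynomiality from the result of [12]. The main point, however, is that the summands need not share any algebraic structure, and need not be representable or have few feasible sets.

The algorithm maintains a table of best solutions with exactly one parity violation. We test such a table for optimality by repeatedly finding and shrinking a blossom, in the spirit of Edmonds [4], and then turn the test into an optimization algorithm. Several ingredients have predecessors. Cygan, Gabow and Sankowski [2] recover the blossoms of a graph from the weights of optimal near-perfect matchings. Replacing several elements by their parity is used in [11, 14]. Our modification of matrices plays the role of the transformations in [6, 9]. The equivalence of optimality testing and optimization for 0/1 problems is discussed in [15]. The central new step is a shrinking lemma (Lemma 4.4) that uses only the exchange axiom.

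Section 2 collects facts on delta-matroids and valuations. Section 3 states the main theorem, gives examples, and reformulates the problem with parity constraints. Section 4 proves the shrinking lemma, and Section 5 presents the algorithm. Section 6 treats intersection problems.

## 2 Delta-matroids and valuations

### 2.1 Linear delta-matroids

A *projection* of a delta-matroid $(V\cup R,\mathcal F)$ is the delta-matroid $(V,\{F\setminus R\mid F\in\mathcal F\})$. In the *direct sum* of delta-matroids on disjoint ground sets, a set is feasible if its part in each summand is feasible.

Let $A$ be a skew-symmetric matrix with zero diagonal and row/column set $U$, and let $T\subseteq U$. We write $A[Y]$ for the principal submatrix on $Y$, and regard $A[\emptyset]$ as nonsingular. The family
$$\mathcal F(A,T)=\{T\triangle Y\mid A[Y]\text{ is nonsingular}\}$$
is an even delta-matroid, called *linear*. For any feasible set $T'$, pivoting yields a matrix $A'$ of the same kind with $\mathcal F(A',T')=\mathcal F(A,T)$; see [7, 12].

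**Lemma 2.1.** *Let $A'$ be obtained from $A$ by setting $A_{ab}=A_{ba}=0$. If exactly one of $A[Y]$ and $A'[Y]$ is nonsingular, then $\{a,b\}\subseteq Y$, and $A[Y\setminus\{a,b\}]=A'[Y\setminus\{a,b\}]$ is nonsingular.*

*Proof.* The two submatrices coincide unless $\{a,b\}\subseteq Y$. In that case their Pfaffians differ by $\pm A_{ab}\operatorname{pf}A[Y\setminus\{a,b\}]$. □

### 2.2 Valuations and the greedy algorithm

For a function $f:2^U\to\mathbb R\cup\{-\infty\}$, we call $X$ *feasible* if $f(X)$ is finite. The function is a *valuation* [3] if it has a feasible set and satisfies the following axiom.

**(EX)** For feasible $X,Y$ and $a\in X\triangle Y$, there is $b\in(X\triangle Y)\setminus\{a\}$ with
$$f(X)+f(Y)\le f(X\triangle\{a,b\})+f(Y\triangle\{a,b\}).$$

We refer to this as *exchanging $X$ and $Y$ at $a$*, and call $b$ the *partner*.

The feasible sets of a valuation form an even delta-matroid. Conversely, every affine function $c_0+\sum_{u\in X}c_u$, restricted to an even delta-matroid, is a valuation, by the strong exchange property [16]. Axiom (EX) is preserved by direct sums, positive scaling, adding an affine function, and fixing whether an element is present.

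**Lemma 2.2.** *Let $X$ be feasible for a valuation $f$, and let $z\ge0$. If $f(X\triangle\{a,b\})\le f(X)-2z$ for all distinct $a,b$, then $f(Y)\le f(X)-z|X\triangle Y|$ for all $Y$.*

*Proof.* For a feasible $Y\neq X$, an exchange gives $a,b\in X\triangle Y$ with $f(Y)\le f(Y\triangle\{a,b\})-2z$. Apply induction on $|X\triangle Y|$. □

Given a feasible set $X$, we can maximize $f$ greedily with $O(|U|^2)$ evaluations [3]. Choose any $a$, and replace $X$ by a best set of the form $X\triangle\{a\}\triangle\{b\}$, where $b=a$ is allowed. No exchange at $b$ improves the new set, so by (EX) some maximizer agrees with it on $b$. Fix $b$ and repeat.

Let $\chi_X$ be the incidence vector of $X$. We call $f$ *nondegenerate* if, for feasible sets,
$$f(X)+f(Y)=f(X')+f(Y')\quad\Longrightarrow\quad \chi_X+\chi_Y=\chi_{X'}+\chi_{Y'}.$$
In particular, distinct feasible sets then have distinct values. To *perturb* an integer valuation on $U=\{u_0,\dots,u_{n-1}\}$ is to replace it by
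$$3^nf(X)+\sum_{u_i\in X}3^i. \tag{1}$$
This preserves strict inequalities between values. Reduction modulo $3^n$ shows that the result is nondegenerate.

### 2.3 Compression

Let $Q\subseteq U$, and let $q$ be a new element. The *image* of $X\subseteq U$ is $X\setminus Q$ if $|X\cap Q|$ is even, and $(X\setminus Q)\cup\{q\}$ otherwise. To *compress* $Q$ is to replace $f$ by the function on $(U\setminus Q)\cup\{q\}$ given by
$$S\mapsto\max\{f(X)\mid \text{the image of $X$ is $S$}\}.$$

The next lemma appears, for $|Q|=2$, in [14, Lemma 9]. We derive it from a theorem of Kobayashi, Murota and Tanaka [13].

Call a function $\varphi$ with a finite nonempty domain in $\mathbb Z^U$ *jump M-concave* if it has the following property. For $x,y$ in the domain and any signed unit vector $s$ leading from $x$ towards $y$, there is a signed unit vector $s'$ leading from $x+s$ towards $y$ with
$$\varphi(x)+\varphi(y)\le\varphi(x+s+s')+\varphi(y-s-s').$$
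By [13], this property is preserved by two operations. The first is *aggregation*, which replaces a group of coordinates by their sum and takes the maximum over the preimages. The second is *convolution*, which maps $\varphi_1,\varphi_2$ to $x\mapsto\max_y\{\varphi_1(y)+\varphi_2(x-y)\}$.

**Lemma 2.3.** *A compression of a valuation is a valuation.*

*Proof.* Valuations are exactly the jump M-concave functions whose domain lies in $\{0,1\}^U$. Aggregate $Q$ into one coordinate $q$, and convolve with the zero function on $\{0,-2,\dots,-2|Q|\}\chi_{\{q\}}$. Then restrict coordinate $q$ to $\{0,1\}$. The restriction preserves the axiom, since an exchange stays in the box spanned by the two points. □

## 3 Matching problem with direct sums

We allow the vertex set of a graph $G$ to contain $V$ properly, and call the other vertices *unconstrained*. A matching $M$ is *feasible* if $\partial M\cap V\in\mathcal F$. A *matching oracle* for $(V,\mathcal F)$ receives such a graph with integer edge weights. It returns a maximum weight feasible matching or reports that none exists.

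Our main result is the following.

**Theorem 3.1.** *Let $(V,\mathcal F)$ be a direct sum of any number of delta-matroids, each given in one of the following ways.*

- **(L)** *It is a projection of a linear delta-matroid $\mathcal F(A,T)$, where $A$ and $T$ are given. The field may depend on the summand.*
- **(O)** *It is a projection of an even delta-matroid, and only a matching oracle for it is given.*

*For any graph $G$ whose vertex set contains $V$, and any rational edge weights, a deterministic algorithm finds a maximum weight feasible matching or decides that none exists. It runs in polynomial time when each field operation and each oracle call counts as one step. The numbers of these operations and calls, and the sizes of the queries, are polynomial in the size of $G$ and the orders of the matrices, independently of the weights.*

A matching oracle for the direct sum also gives one for each summand: attach a pendant edge of weight zero to every element of the other summands. Thus, for projections of even delta-matroids, the problem for a direct sum and the problems for its summands are polynomially equivalent.

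### 3.1 Examples of tractable summands

**Example 3.1. (listed constraint)** Suppose that the feasible sets of a summand are listed. For each of them, an ordinary weighted matching computation finds a best matching that covers exactly that subset of the ground set. This gives a matching oracle. □

**Example 3.2. (generic constraint)** For a projection of a generic linear delta-matroid, the reduction in [10, Section 4] gives a matching oracle. That reduction does not depend on the signs of the weights, and an unconstrained vertex is itself such a projection. □

**Example 3.3. (rational constraint)** Counting field operations does not bound the bit complexity over $\mathbb Q$. As in [9], we therefore pass to finite fields. Clear the denominators, and let $s$ bound the bit lengths of the principal minors. For each of the first $s$ primes, reduce the matrix modulo that prime and apply Theorem 3.1 to this single summand. Every matching returned is feasible over $\mathbb Q$. An optimal matching is witnessed by a nonzero minor, which survives modulo one of these primes. Taking the best answer gives a matching oracle of polynomial bit complexity. □

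**Corollary 3.2.** *The weighted delta-matroid matching problem is solvable in deterministic polynomial time for every direct sum whose summands are of the following kinds:*

1. *projected linear delta-matroids given by matrices over explicitly given finite fields or over $\mathbb Q$;*
2. *projections of generic linear delta-matroids, with the matrices given by their supports;*
3. *projections of even delta-matroids, given by lists of feasible sets.*

This class is strictly larger than the class of projected linear delta-matroids.

**Example 3.4. (constraint with no representation)** Suppose that the base family of a matroid on $V$ is a projection of $\mathcal F(A,T)$, and put $X=T\cap V$. All bases have the same size. Hence $A_{uv}\ne0$ with $v\in V$ forces $u\in V$ and $|\{u,v\}\cap X|=1$. It follows that $(I\ \ A[X,V\setminus X])$ represents the matroid.

The Fano matroid is representable only in characteristic two, the non-Fano matroid only in other characteristics, and the Vámos matroid over no field. Thus a direct sum of matroids that contains the first two, or the third, is not projected linear over any field. Corollary 3.2 allows arbitrarily many such summands, together with arbitrarily large binary and ternary ones. □

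### 3.2 Reformulation with parity constraints

Let $(V_i,\mathcal F_i)$ be a summand of type (O). Its *lift* is obtained by adding a new element $p_i$ to each feasible set of odd size. The lift is an even delta-matroid. Indeed, take an even delta-matroid that projects to $\mathcal F_i$, compress the removed elements into $p_i$ by Lemma 2.3, and complement $p_i$ if necessary.

A *block* is an integer valuation of one of two kinds.

- A *linear block* is an affine function with integer coefficients, restricted to a linear delta-matroid with a given matrix.
- An *oracle block* is obtained from the zero function on a lift by a given sequence of compressions, multiplications by positive integers, and additions of integer affine functions.

**Lemma 3.3.** *An oracle block can be evaluated, or maximized, in polynomial time with one call to the matching oracle.*

*Proof.* Each element occurring in the construction of the block records the parity of a subset of $V_i\cup\{p_i\}$, and these subsets form a laminar family. All feasible sets of the lift have even size. We may therefore replace each subset containing $p_i$ by its complement, which preserves laminarity. Prescribed parities can be enforced by large coefficients and checked afterwards. Hence it suffices to maximize
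$$\sum_{L\in\mathcal L}c_L\,(|F\cap L|\bmod 2)$$
over $F\in\mathcal F_i$, where $\mathcal L$ is a laminar family of nonempty subsets of $V_i$. We may assume that $\mathcal L$ contains $V_i$ and all singletons.

For each $L\in\mathcal L$, create an edge $x_Ly_L$ of weight $c_L$, where $x_{\{v\}}=v$ and all other vertices are new. For a non-singleton $L$ with children $L_1,\dots,L_k$, form a clique of zero-weight edges on $x_L,y_{L_1},\dots,y_{L_k}$. Add one more vertex to this clique if needed to make its order even.

A matching $M$ that covers all clique vertices uses an even number of the edges leaving each clique. By induction, it contains $x_Ly_L$ exactly when $|\partial M\cap L|$ is odd. Conversely, every subset of $V_i$ equals $\partial M\cap V_i$ for some such matching. We add a large bonus to each edge for each of its ends that lies in a clique, and call the oracle. □

**Lemma 3.4.** *The problem in Theorem 3.1, with integer weights, reduces to the following problem.*

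**(P)** *We are given a direct sum of linear delta-matroids and lifts, all of whose feasible sets have even size, together with integer element weights and a partition of the ground set into classes. Find a maximum weight feasible set that meets every class in an even number of elements.*

*Proof.* Take the linear delta-matroids underlying the summands of type (L), and the lifts of those of type (O). For each vertex $v$ of $G$, add a summand with elements $v^\circ$ and $(v,e)$ for the edges $e$ incident to $v$. Its feasible sets are $\emptyset$ and the sets $\{v^\circ,(v,e)\}$. It is represented over $\mathrm{GF}(2)$ by the adjacency matrix of a star. Finally, add a one-element summand with a single feasible set, chosen so that the total size of every feasible set is even.

For each edge $e=uv$, make $\{(u,e),(v,e)\}$ a class, and put the weight of $e$ on one of its elements. For each $v\in V$, make $\{v,v^\circ\}$ a class. All remaining elements form one last class, which is met evenly whenever all the others are. The solutions of (P) then describe exactly the feasible matchings, with the same weights. □

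## 4 Shrinking a blossom

A *parity system* $(f,\mathcal P)$ consists of a valuation $f$ on $U$ whose feasible sets have odd size, and a partition $\mathcal P$ of $U$ into nonempty *classes*. A class $H$ is *odd* for $X$ if $|X\cap H|$ is odd, and *even* otherwise. An *$H$-set* is a feasible set whose only odd class is $H$. We write $d(H)$ for the largest value of an $H$-set.

A *table* consists of an $H$-set $X_H$ for each class $H$. We call it

- *optimal* if $f(X_H)=d(H)$ for all $H$;
- *strictly optimal* if each $X_H$ is the only $H$-set of value $d(H)$;
- *reduced* if $X_H\triangle\{a,b\}$ is infeasible for all $H$ and all distinct $a,b\in H$.

Given a table, put
$$\ell_H(X)=|(X\triangle X_H)\cap H|.$$
This is an affine function of $X$, and its value is odd exactly when $H$ is even for $X$.

We use two auxiliary functions. For a union $W$ of classes and $S\subseteq W$, let
$$g_W(S)=\max\{f(X)\mid X\cap W=S,\ \text{all classes outside $W$ are even for $X$}\}.$$
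For a class $K$ outside $W$, extend $g_W$ to a function $g_{W,K}$ on $W\cup\{k\}$, where $k$ is a new element, by
$$g_{W,K}(S\cup\{k\})=\max\{f(X)\mid X\cap W=S,\ \text{$K$ is the only odd class of $X$ outside $W$}\}.$$
Both arise by compressing classes and fixing elements, so they are valuations by Lemma 2.3.

### 4.1 Second best sets

Throughout Section 4, $f$ is nondegenerate and the table is optimal, hence strictly optimal.

Call $H$ *flexible* if some $H$-set $X$ has $\ell_H(X)>0$. In that case, let $X'_H$ be the best such set, and put
$$z_H=\tfrac12\bigl(f(X_H)-f(X'_H)\bigr)>0.$$
If $H$ is not flexible, put $z_H=1$.

**Lemma 4.1.** *For distinct classes $H$ and $K$, the following hold.*

**(i)** *Every $H$-set $X$ satisfies $f(X)\le d(H)-z_H\ell_H(X)$. In particular, $\ell_H(X'_H)=2$ if $H$ is flexible.*

**(ii)** *Every $K$-set $X$ satisfies $f(X)\le d(K)-z_H(\ell_H(X)-1)$. In particular, $\ell_H(X_K)=1$.*

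*Proof.* For (i), apply Lemma 2.2 to $g_H$ at $X_H\cap H$, with $z=z_H$.

For (ii), exchange $(X\cap H)\cup\{k\}$ and $X_H\cap H$ at $k$ in $g_{H,K}$. The partner lies in $(X\triangle X_H)\cap H$. The first resulting value is attained by an $H$-set with $\ell_H=\ell_H(X)-1$, and the second by a $K$-set. Hence (i) gives
$$f(X)+d(H)\le d(H)-z_H(\ell_H(X)-1)+d(K).\qquad\square$$

For the rest of Section 4, assume also that the table is reduced and that some class is flexible. Define
$$\theta=\max\bigl\{\tfrac12\bigl(f(X_H)+f(X'_H)\bigr)\bigm| H\text{ is flexible}\bigr\}. \tag{2}$$
Let $\mathcal C$ be the set of flexible classes attaining this maximum, and let $B$ be their union. We call $B$ the *blossom*. Note that $z_H=d(H)-\theta$ for $H\in\mathcal C$.

By nondegeneracy, the vector $\chi_{X_H}+\chi_{X'_H}$ is the same for all $H\in\mathcal C$. Thus $\Delta=X_H\triangle X'_H$ does not depend on $H\in\mathcal C$, and all these sets $X_H,X'_H$ agree outside $\Delta$. By Lemma 4.1(i), $\Delta$ has exactly two elements in each class of $\mathcal C$.

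The next lemma shows that the blossom can be read off from the table.

**Lemma 4.2.** **(i)** *We have $\Delta\subseteq B$ and $|\mathcal C|\ge2$.*

**(ii)** *There are distinct $H,K\in\mathcal C$ and elements $a\in H$, $b\in K$ such that $X'_K=X_H\triangle\{a,b\}$.*

*Proof.* We use the following observation twice.

$(*)$ If two $K$-sets differ on $K$ and have total value at least $2\theta$, then $K\in\mathcal C$, and the two sets are $X_K$ and $X'_K$.

Indeed, one of them has $\ell_K>0$, so its value is at most $f(X'_K)$. The other has value at most $f(X_K)$. By (2) both bounds are attained, and $f$ is injective on feasible sets.

(i) Fix $H\in\mathcal C$ with $\Delta\cap H=\{a,a'\}$, and let $K\ne H$ meet $\Delta$. In $g_{H\cup K}$, exchange the restrictions of $X_H$ and $X'_H$ at $a$.

Suppose that the partner is $a'$. The first resulting value is at most $f(X'_H)$. The second is attained by an $H$-set that differs from $X_H$ on $K$, so it is less than $f(X_H)$. This contradicts (EX).

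The partner therefore lies in $K$, and $(*)$ gives $K\in\mathcal C$. Hence $\Delta\subseteq B$. Since the table is reduced, $\Delta\not\subseteq H$, and so $|\mathcal C|\ge2$.

(ii) Suppose that the assertion fails. For $H\in\mathcal C$ and $a\in\Delta\cap H$, exchange $X_H$ and $X'_H$ at $a$ in $f$. As the table is reduced, the partner $b$ lies in a class $K\ne H$. By $(*)$ and our supposition, $X_H\triangle\{a,b\}=X_K$.

Form a graph on $\mathcal C$ by joining $K$ and $K'$ when $|X_K\triangle X_{K'}|=2$. Such a difference has one element in $K$ and one in $K'$. Consequently, $X_K\cap H$ is constant along every path that avoids $H$.

Applying the exchange above to both elements of $\Delta\cap H$, we obtain two neighbors $K,K'$ of $H$ with $X_K\cap H\neq X_{K'}\cap H$. Thus every vertex is a cut vertex of its component. This is impossible, since a leaf of a spanning tree of a component is not a cut vertex. □

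### 4.2 The shrinking lemma

To *shrink* the blossom is to merge the classes of $\mathcal C$ into the single class $B$, and to replace $f$ by
$$f'(X)=f(X)+\sum_{H\in\mathcal C}z_H(\ell_H(X)-1). \tag{3}$$
The new table keeps $X_K$ for $K\notin\mathcal C$, and takes $X_B=X_H$ for any one $H\in\mathcal C$.

Shrinking discards parity constraints, so we must show that it creates no better solutions. We first relax two classes only.

**Lemma 4.3.** *Let $H_1,H_2\in\mathcal C$ and $K\in\mathcal P$ be three distinct classes. If $K$ is the only odd class of $X$ other than possibly $H_1$ and $H_2$, then*
$$f(X)+\sum_{i=1}^2z_{H_i}(\ell_{H_i}(X)-1)\le d(K).$$

*Proof.* Put $Z=(X_{H_1}\cap H_1)\cup(X_{H_2}\cap H_2)$. On $H_1\cup H_2\cup\{k\}$, consider the valuation
$$g(S)=g_{H_1\cup H_2,K}(S\triangle Z)+\sum_{i=1}^2z_{H_i}(|S\cap H_i|-1).$$
Let $\mu=\max\{g(S)\mid k\in S\}$. We have to prove that $\mu\le d(K)$.

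Write $\Delta\cap H_i=\{a_i,a'_i\}$, with the names chosen so that $X_{H_1}$ corresponds to $S=\{a_2\}$ and $X_{H_2}$ to $S=\{a_1\}$. Then $X'_{H_2}=X_{H_2}\triangle\Delta$ corresponds to $\{a'_1,a_2,a'_2\}$. The definitions and strict optimality give
$$g(\{a_1\})=g(\{a_2\})=g(\{a'_1,a_2,a'_2\})=\theta,\qquad g(\{a'_1\})<\theta. \tag{4}$$

Changing two elements of $H_1\cup H_2$ does not improve $\{a_2\}$. This follows from Lemma 4.1(i) if at least one of them is in $H_1$, and from Lemma 4.1(ii) if both are in $H_2$. Hence Lemma 2.2 gives
$$g(S)\le\theta\qquad(k\notin S). \tag{5}$$

Call $S$ *tight* if $k\notin S$ and $g(S)=\theta$, or if $k\in S$ and $g(S)=\mu$. By (5), exchanging a tight set containing $k$ with a tight set avoiding $k$ produces two tight sets.

Suppose that $\mu>d(K)$. A set $\{b_1,b_2,k\}$ with $b_i\in H_i$ has value at most $d(K)$, since it corresponds to $K$-sets. Therefore
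$$\text{no set $\{b_1,b_2,k\}$ with $b_1\in H_1$ and $b_2\in H_2$ is tight.} \tag{6}$$

The set $\{k\}$ is not tight either. Otherwise, exchange it with $\{a'_1,a_2,a'_2\}$ at $a'_1$. A partner $a_2$ or $a'_2$ contradicts (6), and the partner $k$ makes $\{a'_1\}$ tight, contrary to (4).

Now exchange $\{a_2\}$ at $k$ with any tight set containing $k$. We obtain a tight set $\{a_2\}\triangle\{b,k\}$. By (6) we have $b\in H_2$, and $b\ne a_2$ because $\{k\}$ is not tight.

Finally, exchange $\{a_2,b,k\}$ and $\{a_1\}$ at $a_1$. A partner $a_2$ or $b$ contradicts (6), and the partner $k$ makes $\{k\}$ tight. This contradiction proves $\mu\le d(K)$. □

**Lemma 4.4.** *After shrinking, the table is optimal. Moreover, for each class $K$ of the new system, including $K=B$, every optimal $K$-set agrees with $X_K$ outside $B$.*

*Proof.* By Lemma 4.1(ii), we have $f'(X_K)=d(K)$ for $K\notin\mathcal C$, and $f'(X_K)=\theta$ for $K\in\mathcal C$.

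Fix a class $K$ of the old system. For $S\subseteq B$, let $g(S)$ be the maximum of $f'(X)$ over the sets $X$ with $X\cap B=S$ that have the same odd classes outside $B$ as $X_K$. This is a valuation by Lemma 2.3, and $g(X_K\cap B)=f'(X_K)$.

By Lemma 2.2, it suffices to prove $f'(X)\le f'(X_K)$ for those $X$ above that differ from $X_K$ in exactly two elements $a,b$ of $B$. Every class $H\in\mathcal C\setminus\{K\}$ that avoids $a$ and $b$ has $\ell_H(X)=1$. Such a class is even for $X$ and contributes nothing to (3).

If $K\notin\mathcal C$, choose distinct $H_1,H_2\in\mathcal C$ with $a,b\in H_1\cup H_2$. Then Lemma 4.3 gives $f'(X)\le d(K)$.

If $K\in\mathcal C$, there are three cases.

- One element, say $a$, lies in $K$. Let $H$ be the class of $b$, possibly $K$ itself. Then $X$ is an $H$-set, and only $H$ contributes to (3). Lemma 4.1(i) gives $f'(X)\le d(H)-z_H=\theta$.
- Both elements lie in one class $H\neq K$. Then Lemma 4.1(ii) gives $f'(X)\le d(K)-z_K=\theta$.
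- The elements lie in two distinct classes other than $K$. Then Lemma 4.3 gives $f'(X)\le d(K)-z_K=\theta$.

This proves optimality.

For the second assertion, let $u\notin B$, and add $\delta\chi_X(u)$ to $f(X)$, where $|\delta|$ is small. All strict inequalities between sums of two values persist. Hence the valuation remains nondegenerate, and the optimal table, the sets $X'_H$ and the family $\mathcal C$ are unchanged. Since $u\notin\Delta$, the numbers $z_H$ for $H\in\mathcal C$ are unchanged too.

By the first assertion, each entry $X_K$ of the new table is optimal for $f'(X)+\delta\chi_X(u)$, for both signs of $\delta$. Every $K$-set that is optimal for $f'$ must therefore agree with $X_K$ on $u$. □

## 5 The algorithm

### 5.1 Testing a table

**Theorem 5.1.** *There is a deterministic procedure that, given a parity system whose valuation is a direct sum of blocks and a table for it, accepts if the table is strictly optimal and rejects if it is not optimal. It runs in polynomial time, counting field operations and oracle calls as single steps.*

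The procedure is as follows.

**Step 1.** If there is only one class $H$, accept when no set $X_H\triangle\{a,b\}$ is better than $X_H$, and reject otherwise.

**Step 2.** Compress each nonempty intersection of a class with an oracle block into one element of that class. Replace the table entries by their images, and reject if the value of an entry changes.

Add two new elements $u,u'$ to two distinct classes. They form a linear block in which $\emptyset$ has value $0$ and $\{u,u'\}$ has value $-N$, where $N$ exceeds the difference of any two finite values of $f$. Then perturb $f$.

**Step 3.** Reject unless $\ell_H(X_K)=1$ for all distinct $H,K$.

For each class $H$ and each linear block in turn, pivot so that the block is represented as $\mathcal F(A,T)$, where $T$ is its part of $X_H$. For each pair $a,b\in H$ with $A_{ab}\neq0$, reject if $f(X_H\triangle\{a,b\})\ge f(X_H)$. Otherwise set $A_{ab}=A_{ba}=0$, keeping the affine function of the block. Reject if a table entry becomes infeasible.

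**Step 4.** Consider the feasible sets $Y=X_H\triangle\{a,b\}$ with $a\in H$, $b\in K$, $H\ne K$ and $\ell_K(Y)>0$. Choose one that maximizes $f(Y)+f(X_K)$, and call this sum $2\theta$. Let $\mathcal C$ be the set of classes meeting $Y\triangle X_K$, and put $z_J=f(X_J)-\theta$ for $J\in\mathcal C$.

Reject if $|\mathcal C|<2$ or some $z_J$ is negative. Otherwise shrink the union $B$ of $\mathcal C$ according to (3).

**Step 5.** Perturb $2f'$. Using the greedy algorithm, replace each table entry by the best set that agrees with it outside $B$. Reject if this changes the $f'$-value of an entry. Otherwise return to Step 1 with the perturbed valuation.

*Proof of Theorem 5.1.* Step 1 is correct by Lemma 2.2. We prove two statements about an iteration of Steps 2–5.

**(a)** If the table is strictly optimal at the start, there is no rejection, and the table is strictly optimal at the end.

**(b)** If there is no rejection and the table is optimal at the end, it was optimal at the start.

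*Step 2.* Compression preserves every $d(H)$, and it maps a unique optimal $H$-set to a unique optimal $H$-set. The new elements $u,u'$ occur in no optimal set. Perturbation preserves strict inequalities. Hence this step satisfies both (a) and (b).

*Step 3.* Suppose that setting $A_{ab}=0$ changes the feasibility of a set $X$. By Lemma 2.1, $X$ differs from $X_H$ at both $a$ and $b$, and $X\triangle\{a,b\}$ is feasible both before and after the change. This set has the same odd classes as $X$. Since the function on the block is affine, its value exceeds that of $X$ by the old difference $f(X_H)-f(X_H\triangle\{a,b\})$, which is positive.

Thus only non-optimal sets are created or destroyed, and the optimal $K$-sets are unchanged for every $K$. This proves (b) for this step. It also proves (a), since an optimal table passes the first check by Lemma 4.1(ii), and the second by strict optimality. The valuation still has the form (1), so it remains nondegenerate.

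We also claim that the table is now reduced. Just after $H$ has been processed, no set $X_H\triangle\{a,b\}$ with distinct $a,b\in H$ is feasible. If $a,b$ lie in different blocks, this follows from parity. If they lie in one linear block, then $A_{ab}=0$. They cannot lie in one oracle block, by Step 2. Processing a later class $K$ affects only sets with $\ell_K\ge2$, whereas $\ell_K(X_H\triangle\{a,b\})=1$. This proves the claim.

*Step 4.* The elements $u,u'$ supply a candidate $Y$. In particular, some class is flexible.

Suppose that the table is optimal. By Lemma 4.2, the chosen set is $X'_K$ for a class $K$ of the blossom, and the computed $\theta$, $\mathcal C$ and $z_J$ are those of Section 4. There is no rejection, and Lemma 4.4 applies.

Conversely, suppose that there is no rejection and that the table after shrinking is optimal. The first check of Step 3 gives $f'(X_K)=f(X_K)$ for $K\notin\mathcal C$, and $f'(X_B)=\theta$. Let $X$ be a $K$-set of the system before shrinking. Then $\ell_J(X)\ge1$ for all $J\ne K$, and all $z_J$ are nonnegative. Therefore
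$$f(X)\le f'(X)\le f(X_K)\qquad(K\notin\mathcal C),$$
$$f(X)\le f'(X)+z_K\le\theta+z_K=f(X_K)\qquad(K\in\mathcal C).$$
Hence the table was optimal before shrinking.

*Step 5.* Suppose that Lemma 4.4 applies. The unique optimal $K$-set for the perturbed valuation is optimal for $f'$, so it agrees with $X_K$ outside $B$. Every feasible set that agrees with $X_K$ outside $B$ is a $K$-set, by parity. The greedy algorithm therefore finds the optimum, which completes the proof of (a). Statement (b) holds for this step because perturbation preserves strict inequalities and the $f'$-values of the entries are unchanged.

*Running time.* Each iteration decreases the number of classes. If the initial ground set has $n$ elements, there are thus fewer than $n$ iterations, and there are always at most $3n$ elements. The number $N$ can be computed from the sum of the absolute values of all stored coefficients. An iteration lengthens these coefficients by $O(n)$ bits. It uses polynomially many field operations and block evaluations, and oracle blocks are evaluated by Lemma 3.3. □

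### 5.2 From testing to optimization

We now prove Theorem 3.1. Frank and Tardos [5] showed how to replace a rational vector in dimension $e$, in polynomial time, by an integer vector with $O(e^3)$-bit entries whose inner product with each vector in $\{0,\pm1\}^e$ has the same sign. We apply this to the edge weights, which preserves the optimal matchings. By Lemma 3.4, it remains to solve (P) in time polynomial in its encoding length.

Let the ground set of (P) be $\{u_0,\dots,u_{n-1}\}$, with weights $w$. Add one more class $H_0$, initially empty, and let $m$ be the resulting number of classes. For a feasible set $F$ of (P), let $D(F)$ be its set of odd classes; this set has even size. Put
$$\hat w(F)=2\,m!\,\Bigl(2^nw(F)+\sum_{u_i\in F}2^i\Bigr).$$
We can recover $F$ from $\hat w(F)$ by dividing by $2\,m!$ and reducing modulo $2^n$.

Add a new element $r_H$ to every class $H$, including $H_0$. These elements form one block, in which exactly the subsets of odd size are feasible and each element has weight $-t$. This block is linear over $\mathrm{GF}(2)$: take all off-diagonal entries equal to one, and let $T$ be a singleton.

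Together with the weights $\hat w$, this gives a parity system for each integer $t$. Each feasible set $F$ of (P) extends to exactly one $H$-set, whose value is
$$\varphi_{H,t}(F)=\hat w(F)-t\,|D(F)\triangle\{H\}|.$$
Every $H$-set arises in this way. The slopes lie between $-m$ and $-1$, and the values of $\hat w$ are distinct multiples of $2\,m!$. Thus, for fixed $H$, two of these functions of $t$ can meet only at a nonzero even integer. At odd $t$, an optimal table is therefore strictly optimal, and Theorem 5.1 decides optimality exactly.

At $t=0$, and hence at $t=1$, all optimal entries extend the set that maximizes $\hat w$. We find this set block by block, using the greedy algorithm and Lemma 3.3.

Let $t_{\max}$ be an odd integer of polynomial bit length that exceeds every difference of two values of $\hat w$. At $t=t_{\max}$, the optimal $H_0$-set first minimizes $|D(F)|$ and then maximizes $\hat w(F)$. It therefore solves (P), or shows that (P) has no solution.

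It remains to update the table as $t$ grows. Suppose that we know the optimal table, described by sets $F_H$, at some odd value of the parameter. The values at which this table is optimal form an interval. Using Theorem 5.1 and binary search, we find the largest odd $t\le t_{\max}$ in this interval. If $t=t_{\max}$, we are done.

Otherwise, let $F$ describe the optimal $H$-set at $t+2$. Both $F_H$ and $F$ are optimal at $t+1$, so
$$\hat w(F)=\varphi_{H,t+1}(F_H)+(t+1)j\qquad\text{for some } j\in\{1,\dots,m\}.$$
For each $j$, we decode the right-hand side, discarding it if it does not give a feasible set. The best of the resulting sets at parameter $t+2$ is $F$. Doing this for every $H$ gives the optimal table at $t+2$.

Each update changes at least one entry. Whenever $F_H$ changes, the number $|D(F_H)\triangle\{H\}|$ strictly decreases. Hence there are at most $m^2$ updates, each using $O(\log t_{\max})$ tests. This proves Theorem 3.1. □

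**Remark 5.2.** Theorem 3.1 also allows summands that are projections of the base family of a matroid given by a matrix over a division ring. We then count ring operations as single steps. In Step 3, use the standard representation $(I\ \ A)$ at the current base, and set the entry corresponding to $a,b$ to zero.

Only Lemma 2.1 needs a different proof. Let $P$ be invertible, and let $P'$ be singular and differ from $P$ only at $(a,b)$. A nonzero vector $x$ with $P'x=0$ has $x_b\ne0$, and it spans the kernel of the rows other than $a$. Deleting row $a$ and column $b$ therefore leaves an invertible matrix.

## 6 Related intersection problems

The *weighted intersection problem* for two delta-matroids on $V$ asks for a common feasible set of maximum weight. Kakimura and Takamatsu [10, Theorem 6.2] observed that intersection is a matching problem. Place the two delta-matroids on two copies of $V$, and join the copies of each element by an edge carrying its weight. The resulting constraint is a direct sum, so we obtain the following.

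**Theorem 6.1.** *Suppose that each of two delta-matroids on $V$ is given as a direct sum of summands of types (L) and (O). Their weighted intersection problem, with rational weights of either sign, is solvable in deterministic polynomial time, counting field operations and oracle calls as single steps.*

Table 1 lists some special cases, all covered by Theorem 6.1, together with the closest earlier results known to us.

**Table 1.** Weighted intersection problems covered by Theorem 6.1

| The two delta-matroids | Closest earlier result |
|---|---|
| projected generic linear | deterministic polynomial time [10] |
| projected linear, one field | randomized pseudo-polynomial time [12] |
| projected linear, different fields | common field required in [7, 12] |
| direct sums of listed even delta-matroids | feasibility [11]; optimality certificates [14] |
| projections of even delta-matroids, with separate matching oracles | none known to us |

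The matching oracles in (O) cannot be weakened to membership oracles, by the exponential lower bound in [10, Theorem 6.1]. Our proofs rely on the simultaneous exchange (EX), and they do not cover delta-matroids that are not projections of even ones. We leave open whether Theorem 3.1 extends to those.
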